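# Tight Bounds on Randomness for Entrywise Sampling and Quantization of Gram Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much randomness is needed to sample and quantize, entry by entry, an $m\times m$ Gram matrix with diagonal at most 1. Suppose that a $1/s$ fraction of the entries is kept, at $b$ bits each, and that $r$ random bits serve the whole matrix. If $s\ge2$ or $b=1$, the optimal worst-case expected spectral error is
$$\Theta\big(\sqrt{sm}+2^{-b/3-r/2}(sm^2)^{1/3}\big).$$
The lower bound covers arbitrary entrywise rules and holds already for the Gaussian kernel in high dimension. A non-explicit scheme attains it. With one bit per entry and no sampling, the best deterministic error is thus $\Theta(m^{2/3})$. The $O(\sqrt m)$ error of Achlioptas, McSherry and Schölkopf takes $\frac13\log_2m\pm O(1)$ random bits, and $\frac12\log_2m\pm O(1)$ if, like them, one rounds by thresholds.

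## 1 Introduction

A kernel method sees its $m$ training points through the Gram matrix $K_{ij}=k(x_i,x_j)$, which is usually too large to handle comfortably. For Kernel PCA, it is enough to have a simpler matrix $\widehat K$ for which the spectral norm $\|\widehat K-K\|$ is small compared with the relevant eigenvalue gap. We normalize so that $k(x,x)\le1$.

Achlioptas, McSherry and Schölkopf [1] obtain such a matrix from a *randomized kernel*. Each kernel value is kept with probability $1/s$, or rounded at random to one bit, or both. No entry needs to know the value of any other, and the error is $O(\sqrt{sm})$ when $s$ is not too close to $m$. Every entry, however, flips its own coins.

For sampling alone the coins are now known to be unnecessary. Bhattacharjee et al. [3] showed that one fixed expander pattern gives error $O(\sqrt{sm})$ on all Gram matrices at once, and that no matrix of this sparsity does better in the worst case. Their entries are kept exactly. For quantization, Newman's general argument [10] reduces the number of coins to $O(\log m)$ but gives no lower bound. Work on rounding with limited randomness [2, 5] counts random bits per rounded number.

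In this paper we find the whole trade-off between sparsity, precision, randomness and error for entrywise schemes, up to absolute constants. With $b$ bits per kept entry and $r$ random bits in total, and with $s\ge2$ or $b=1$, the error $O(\sqrt{sm})$ is attainable if and only if
$$2b+3r\ \ge\ \log_2(m/s)-O(1).$$
The results of [1] and [3] are the two extremes $r=\infty$ and $b=\infty$. In particular, quantization cannot be derandomized as sampling can. To reach error $\epsilon m$ deterministically, for $Cm^{-1/3}\le\epsilon\le c$, an entrywise scheme needs $\Theta(m/\epsilon^3)$ one-bit entries, against $\Theta(m/\epsilon^2)$ exact ones.

We first construct Gram matrices that defeat any given scheme. We then match this bound with a scheme that stores binary digits of the kernel values. Last, we show that rounding by thresholds, the method of [1], makes strictly worse use of its coins.

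The closest precedent for the cube root is due to Dirksen, Mendelson and Stollenwerk [4]. They found the same exponent for Gaussian hyperplane tessellations with independent uniform shifts, by using a Euclidean ball to cross the nearest thresholds. We use this mechanism too. The difficulty here is that the quantizers are arbitrary, and that one matrix must defeat many outcomes of the coins.

## 2 Entrywise Randomized Kernels

Let $\mathcal K$ be the set of positive semidefinite $m\times m$ matrices with diagonal entries at most 1. Fix integers $m\ge2$, $1\le s\le m$, $b\ge1$ and $r\ge0$, and let $L=2^r$.

An *$(s,b,r)$-kernel* is a family of functions $q^\omega_{ij}:[-1,1]\to\mathbb R$, one for each position $(i,j)$ and each *seed* $\omega\in\{1,\dots,L\}$, such that

1. each function takes at most $2^b$ values, and
2. for each seed, at most $m^2/s$ of the functions are not identically zero.

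On input $K$ it picks a uniformly random seed and returns $\widehat K^\omega_{ij}=q^\omega_{ij}(K_{ij})$. Its *error* is
$$\sup_{K\in\mathcal K}\ \frac1L\sum_\omega\|\widehat K^\omega-K\|.$$

The functions need not be monotone or unbiased, and their values may depend on the position and the seed. We do not charge for describing them. One may think of them as public, and of $r$ as the number of bits on which the data may not depend.

We will show that the least possible error is $\Theta(\mathcal E_0+\mathcal E_1)$, where
$$\mathcal E_0=\sqrt{(s-1)m}+2^{-b}\sqrt m,\qquad \mathcal E_1=2^{-r/2}\min\big\{(2^{-b}sm^2)^{1/3},\ 2^{-b}m\big\}.$$
If $s\ge2$ or $b=1$, this is the formula in the abstract. Indeed, $\mathcal E_0$ is then of order $\sqrt{sm}$, and whenever the minimum is attained by its second term, both terms are at most $\sqrt{sm}$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $J$ for the all-ones matrix and $\circ$ for the entrywise product. Standard facts on nets, symmetrization and subgaussian variables can be found in [14]. We often use the following consequence of Jensen's inequality: for $\lambda>0$,
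$$\mathbf E\exp(\lambda Y_v)\le1\ \text{ for all }v\in V\quad\Longrightarrow\quad \mathbf E\max_{v\in V}Y_v\le\lambda^{-1}\ln|V|.\tag{1}$$

## 3 Constructing Hard Gram Matrices

Consider first a deterministic kernel that compares each entry with a threshold. If the thresholds of a row are evenly spread, about $\delta m$ of them lie within $\delta$ of a given value. Crossing all of these moves the row by $\delta\sqrt{\delta m}$ in Euclidean length. A Gram matrix can afford a move of constant length in every row. This allows $\delta\approx m^{-1/3}$ and produces error $m^{2/3}$.

To make the freedom in each row precise, let $n=\lfloor m/2\rfloor\ge m/3$ and
$$\mathcal R=\{t\mathbf 1+x\ :\ t\in[\tfrac14,\tfrac12],\ x\in\mathbb R^n_{\ge0},\ \|x\|_2\le\tfrac18\}.$$

**Lemma 1** *For any $y^1,\dots,y^n\in\mathcal R$ there are $m$ points in $\mathbb R^{n+1}$ whose Gram matrix for the Gaussian kernel $\exp(-\|x-x'\|^2/2)$ satisfies $K_{i,n+j}=y^i_j$ for all $i,j\le n$.*

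*Proof:* Let point $n+j$ be the $j$th standard basis vector. If $y^i=t\mathbf 1+x$, put $z_j=\ln(1+x_j/t)$, so that $\|z\|_2\le1/2$, and let point $i$ be $(z,\zeta)$. Then
$$K_{i,n+j}=(1+x_j/t)\exp\big(-(1+\|z\|_2^2+\zeta^2)/2\big).$$
At $\zeta=0$ the exponential is at least $\exp(-5/8)>1/2$, so some $\zeta$ makes it equal to $t$. If $m$ is odd, the last point is arbitrary. $\square$

Fix an $(s,b,r)$-kernel. For $i\le n$ and $y\in\mathcal R$ let
$$\mathrm{err}_i^\omega(y)=\sum_{j\le n}\big(q^\omega_{i,n+j}(y_j)-y_j\big).$$
Testing the block of Lemma 1 against a sign vector and the all-ones vector gives
$$\|\widehat K^\omega-K\|\ \ge\ \frac1n\sum_{i\le n}|\mathrm{err}_i^\omega(y^i)|.\tag{2}$$
We can therefore work on one row at a time. Call row $i\le n$ *thin* if at most $6Lm/s$ of its $nL$ functions $q^\omega_{i,n+j}$ are nonzero. At most $m/6$ rows fail this condition, so at least $n/2$ are thin.

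**Lemma 2** *For every thin row $i$ and every set $\Omega$ of $M\ge L/2$ seeds,*
$$\Gamma:=\sup_{y\in\mathcal R}\frac1M\sum_{\omega\in\Omega}|\mathrm{err}_i^\omega(y)|\ \ge\ c\,\mathcal E_1.$$

A function with few values can follow its input only by making large jumps. If many seeds jump at the same place, one perturbation affects them all. If they jump at different places, there are many places to choose from, and smaller perturbations suffice. The proof weighs these two cases at every scale.

*Proof:* Write $q_j^\omega=q^\omega_{i,n+j}$ and consider only seeds in $\Omega$. Let $Q=2^b$ and $d=12m/s$, so that at most $dM$ of these functions are nonzero. Put $\theta=n/(16dQ)$, and let $\delta_0$ be the largest power of two with
$$\delta_0\le\min\{(dQ)^{-1/3}/8,\ \theta/2\}.$$
Note that $\delta_0\le1/8$ and $\delta_0^3\le\theta/(32n)$. Since $n\delta_0/\sqrt M\ge c\,\mathcal E_1$, it suffices to prove that $\Gamma\ge n\delta_0/(48\sqrt M)$. We may assume $\Gamma\le n/16$.

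*Locating the jumps.* Comparing the rows $\frac12\mathbf 1$ and $\frac14\mathbf 1$, we get
$$\sum_{j,\omega}\big(q_j^\omega(\tfrac12)-q_j^\omega(\tfrac14)\big)\ \ge\ M(n/4-2\Gamma)\ \ge\ Mn/8.$$
For each function $q$ with $q(\frac12)>q(\frac14)$, the values of $q$ cut $[q(\frac14),q(\frac12)]$ into fewer than $Q$ open intervals, which we call *gaps*. The gaps shorter than $\theta$ have total length at most $dMQ\theta=Mn/16$. Discard them. The remaining gaps have total length at least $Mn/16$.

Say that $[t,t+\delta]$ *straddles* a gap $(v,v')$ of $q$ if $q(t)\le v$ and $q(t+\delta)\ge v'$. The interval $[\frac14,\frac12]$ straddles every gap. If an interval straddles a gap then so does one of its halves, because $q$ takes no value inside the gap. So we can assign to each gap a nested chain of dyadic intervals that straddle it, one of each length $\frac14,\frac18,\dots$

Let $\nu_j^\omega(I)$ be the total length of the gaps of $q_j^\omega$ whose chain contains $I$, and let $\nu_j(I)\in\mathbb R^\Omega$ have these coordinates. Every nonzero coordinate is at least $\theta$, so
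$$\|\nu_j(I)\|_1\le\min\big\{\sqrt M\,\|\nu_j(I)\|_2,\ \|\nu_j(I)\|_2^2/\theta\big\}.\tag{3}$$

*Crossing the jumps.* Let $I=[t,t+\delta]\subset[\frac14,\frac12]$ be dyadic with $\delta\le\delta_0$. We claim that every set $T$ of at most $(8\delta)^{-2}$ columns satisfies
$$\sum_{j\in T}\|\nu_j(I)\|_2\ \le\ \Lambda:=6M\Gamma.\tag{4}$$
Let $\Delta_j^\omega=q_j^\omega(t+\delta)-q_j^\omega(t)-\delta$. The gaps of a function are disjoint and $\delta\le\theta/2$, so $\Delta_j^\omega\ge\nu_j^\omega(I)/2$ whenever $\nu_j^\omega(I)>0$. Hence $\|\nu_j(I)\|_2\le2\|\Delta_j\|_2$.

Given $\sigma\in\{-1,1\}^\Omega$, split $T$ into $T_+$ and $T_-$ by the sign of $\langle\sigma,\Delta_j\rangle$. The rows $y^\pm=t\mathbf 1+\delta\mathbf 1_{T_\pm}$ lie in $\mathcal R$, and
$$\sum_{j\in T}|\langle\sigma,\Delta_j\rangle|=\sum_\omega\sigma_\omega\big(\mathrm{err}_i^\omega(y^+)-\mathrm{err}_i^\omega(y^-)\big)\le2M\Gamma.$$
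For uniformly random $\sigma$, Khintchine's inequality gives $\mathbf E|\langle\sigma,\Delta_j\rangle|\ge\|\Delta_j\|_2/\sqrt2$. As $4\sqrt2<6$, the claim follows.

*Summing over scales.* For $I$ of length $\delta\le\delta_0$, let $T(I)$ consist of the $\min\{n,(8\delta)^{-2}\}$ columns with the largest $\|\nu_j(I)\|_2$. By (4),
$$j\notin T(I)\quad\Longrightarrow\quad\|\nu_j(I)\|_2\le64\delta^2\Lambda.\tag{5}$$
Charge each gap in column $j$ to the longest interval $I$ of its chain with $|I|\le\delta_0$ and $j\in T(I)$. Such an interval exists, since $T(I)$ contains every column once $I$ is short enough.

There are $1/(4\delta)$ intervals of length $\delta$. By (3) and (4), those of length $\delta_0$ are charged a total length of at most $\sqrt M\Lambda/(4\delta_0)$.

Suppose instead that a gap in column $j$ is charged to an interval $I$ of length $\delta<\delta_0$, with parent $I'$. Then $j\notin T(I')$, so (5) gives $\|\nu_j(I)\|_2\le\|\nu_j(I')\|_2\le256\delta^2\Lambda$. By (3) and (4), $I$ is charged at most $256\delta^2\Lambda^2/\theta$. All intervals of length $\delta$ together are therefore charged at most $64\delta\Lambda^2/\theta$. Summing over $\delta$,
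$$\frac{Mn}{16}\ \le\ \frac{\sqrt M\Lambda}{4\delta_0}+\frac{64\delta_0\Lambda^2}{\theta}.$$
Let $z=\Lambda/(\sqrt M\,n\delta_0)$. Using $\delta_0^3\le\theta/(32n)$, we obtain $1/16\le z/4+2z^2$. Thus $z\ge1/8$, which is the required bound. $\square$

Lemma 2 controls only an average over seeds. By aiming different rows at different seeds, we can make half of the seeds fail on the same input.

**Theorem 3** *For every $(s,b,r)$-kernel there is a Gaussian Gram matrix $K$, of $m$ points in $\mathbb R^{\lfloor m/2\rfloor+1}$, such that at least half of the seeds satisfy*
$$\|\widehat K^\omega-K\|\ \ge\ c\,(\mathcal E_0+\mathcal E_1).$$

*Proof:* It is enough to find one matrix for each of the two terms. Write $E=\widehat K^\omega-K$.

*The term $\mathcal E_0$ for $s\ge2$.* This case is essentially the sparsity bound of [3]. Let all points coincide, so that $K=J$, and fix any seed. Some row of $\widehat K^\omega$ has at least $m/2$ zeros, so $\|E\|\ge\sqrt{m/2}$. Also, at least half of the rows have at most $2m/s$ nonzero entries. If each of these rows sums to less than $m/2$, then $\|E\|\ge\|E\mathbf 1\|_2/\sqrt m\ge m/\sqrt8$. Otherwise one of them has length at least $\sqrt{sm/8}$, and $\|E\|\ge\sqrt{sm/8}-\sqrt m$. In both cases these bounds give $\|E\|\ge c\sqrt{sm}$.

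*The term $\mathcal E_0$ for $s=1$.* Take every $y^i=t\mathbf 1$, with $t$ uniform in $[\frac14,\frac12]$, and let $\eta=2^{-b}/32$. For each function, $t$ lies within $\eta$ of one of its values with probability at most $1/4$. So for each seed, with probability at least $1/2$, at least $n/2$ entries in the first row of $E$ exceed $\eta$ in magnitude. Some $t$ therefore gives $\|E\|\ge\eta\sqrt{n/2}$ for at least half of the seeds.

*The term $\mathcal E_1$.* If $L\ge n/8$ then $\mathcal E_1\le5\mathcal E_0$, so assume $L<n/8$. By Lemma 2 there is $\gamma=c\,\mathcal E_1$ such that, for every thin row $i$ and every $\Omega$ with $|\Omega|\ge L/2$, some $y\in\mathcal R$ has $\sum_{\omega\in\Omega}|\mathrm{err}_i^\omega(y)|\ge\gamma L$.

Choose the thin rows one at a time. The *load* of a seed is the sum of $|\mathrm{err}_i^\omega(y^i)|$ over the rows chosen so far. A seed is *alive* while its load is below $H=\gamma n/8$. As long as at least $L/2$ seeds are alive, choose the next row as above, with $\Omega$ the set of live seeds.

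Each step raises $\sum_\omega\min\{\text{load}(\omega),2H\}$ by at least $\min\{H,\gamma L\}=\gamma L$. This sum never exceeds $2HL=\gamma Ln/4$, so the process stops before the thin rows run out. At that point more than half of the seeds have load at least $H$. Choose the remaining rows arbitrarily in $\mathcal R$. By (2), these seeds have $\|E\|\ge\gamma/8$. $\square$

## 4 Sampling Without Coins

We turn to the upper bound. All seeds will share one sampling matrix $S$. As in [3], the error of sampling is controlled by Schur's inequality,
$$\|(S-J)\circ K\|\le\|S-J\|\qquad\text{for all }K\in\mathcal K.\tag{6}$$
We also need $S$ not to amplify the error of quantization. For this we take a random graph, remove the edges at its high-degree vertices, and use the following known result.

**Theorem 4 (Le, Levina and Vershynin [8]; see also [6])** *Let $d=pm\ge1$. With probability at least $1-1/m$, the random graph $G(m,p)$ has the following property. If deleting the edges incident to some set of at most $10m/d$ vertices leaves maximum degree at most $2d$, then the resulting adjacency matrix $A$ satisfies $\|A-pJ\|\le C\sqrt d$.*

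The next lemma is a form of Kahn and Szemerédi's division into light and heavy pairs [7].

**Lemma 5** *There is a symmetric matrix $S$ with at most $m^2/s$ nonzero entries and $\|S-J\|\le C\sqrt{(s-1)m}$ such that, for every unit vector $u$,*
$$S\circ uu^T=W+W',\qquad\|W\|_F\le C\sqrt s,\qquad\sum_{i,j}|W'_{ij}|\le C\sqrt{sm},$$
*where $W$ and $W'$ are symmetric and vanish wherever $S$ does.*

*Proof:* If $s=1$, take $S=J$ and $W=uu^T$. If $s\ge2$ and $s>m/2$, take $S=0$. Otherwise let $p=1/(2s)$ and $d=pm\ge1$. Draw $G(m,p)$, delete the edges at all vertices of degree above $2d$, and let $S=A/p$. Then $S$ has at most $2dm=m^2/s$ nonzero entries.

By the inequalities of Chebyshev and Markov, with probability at least $0.9$ there are at most $10m/d$ such vertices. Theorem 4 then gives $\|A-pJ\|\le C\sqrt d$, and hence the bound on $\|S-J\|$.

Write $A(I,I')=\sum_{i\in I,j\in I'}A_{ij}$. This is at most twice the number $X$ of edges of $G(m,p)$ joining $I$ to $I'$, and $\mathbf E\exp(X)\le\exp(2p|I||I'|)$. Let $f(k)=k(1+\ln(m/k))$. There are at most $\exp(2f(k))$ pairs of sets of size at most $k$, and each has $X>2p|I||I'|+5f(k)$ with probability at most $\exp(-5f(k))$. So with probability at least $0.9$,
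$$A(I,I')\le4p|I||I'|+10f(k)\qquad\text{whenever }1\le|I|,|I'|\le k\le m.\tag{7}$$
Fix a graph with all of these properties.

Given $u$, let $B=\{i:|u_i|>\sqrt p\}$. Then $\sum_{i\in B}|u_i|\le p^{-1/2}$, so
$$\sum_{i\in B}\sum_jA_{ij}|u_i||u_j|\le p\cdot p^{-1/2}\sqrt m+\|A-pJ\|\le C\sqrt d.\tag{8}$$
Put each $i\notin B$ in the class $I_a$, where $a\ge0$ is the least integer with $|u_i|\le2^a/\sqrt m$. Nonempty classes have $2^a\le2\sqrt d$, and $\sum_a4^a|I_a|\le5m$. For $a'\le a$ both classes have size at most $5m4^{-a'}$, so (7) gives
$$A(I_a,I_{a'})\le4p|I_a||I_{a'}|+Cm4^{-a'}(a'+1).$$
Let $w_{aa'}=2^{a+a'}/m$ and $\vartheta=\sqrt d/m$. Summing over nonempty classes,
$$\sum_{a,a'}A(I_a,I_{a'})\min\{w_{aa'},\,w_{aa'}^2/\vartheta\}\ \le\ \frac{100p}{\vartheta}+C\sum_{a'\le a}2^{a-a'}(a'+1)\ \le\ C\sqrt d.\tag{9}$$
Let $W$ consist of the blocks $I_a\times I_{a'}$ of $S\circ uu^T$ with $w_{aa'}\le\vartheta$, and let $W'$ be the rest. By (9), $\|W\|_F^2\le C\vartheta\sqrt d/p^2=C/p$. By (8) and (9), $\sum|W'_{ij}|\le C\sqrt d/p\le C\sqrt{sm}$. $\square$

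Fix this $S$, and let $\mathcal P$ be the set of positions $e=(i,j)$ with $i\le j$ and $S_{ij}\ne0$. Lemma 5 lets us replace spectral norms by linear forms.

**Lemma 6** *For each seed $\omega$ and each $K\in\mathcal K$, let $R^\omega(K)$ be a random symmetric matrix with entries in $[-2,2]$. Let $\mu\ge0$. Suppose that for all $w^1,\dots,w^L\in\mathbb R^{\mathcal P}$ of length at most 1, the variable*
$$Z=\sup_{K\in\mathcal K}\sum_\omega\sum_{e\in\mathcal P}w_e^\omega R_e^\omega(K)$$
*satisfies $\mathbf EZ\le\mu$ and $\mathbf E\exp(\lambda(Z-\mathbf EZ))\le\exp(C\lambda^2L)$ for all $\lambda>0$. Then*
$$\mathbf E\sup_{K\in\mathcal K}\frac1L\sum_\omega\|S\circ R^\omega(K)\|\le C\big(\sqrt{sm}+\sqrt s\,\mu/L\big).$$

*Proof:* Take a $\frac14$-net of the unit sphere with at most $9^m$ points. The norm of a symmetric matrix $X$ is at most twice the largest value of $\pm u^TXu$ over the net. By Lemma 5, each choice of $u$ and of the sign determines a vector $w$ of length at most 1 such that
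$$\pm u^T(S\circ R)u\le C\sqrt s\sum_ew_eR_e+C\sqrt{sm}$$
for every symmetric $R$ with entries in $[-2,2]$. One such choice per seed gives at most $(2\cdot9^m)^L$ variables $Z$. By (1) with $\lambda=\sqrt m$, their expected maximum is at most $\mu+CL\sqrt m$. $\square$

## 5 Quantizing With Few Coins

When an entry increases, every increasing quantizer that responds moves upward. The data can therefore push all seeds in the same direction. Binary digits behave differently: at a carry, one digit rises and the digits after it fall. We exploit this by letting different seeds read different digits of the same shifted number. Estimating a number from one randomly chosen digit is an idea from sensor networks [9].

> **Digit Kernel**$(s,b,r)$
>
> 1. Once and for all, draw the following tables independently.
>    - (a) For each $e\in\mathcal P$, draw a shift $\tau_e$ uniformly from $[1,3)$.
>    - (b) For each $e\in\mathcal P$ and each seed $\omega$, draw an integer $\ell_e^\omega\ge1$, equal to $\ell$ with probability $p_\ell=1/(\ell(\ell+1))$.
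> 2. Let $h_k=2^{2-k}$, and let $\varphi_{e,k}(x)=\lfloor(x+\tau_e)/h_k\rfloor\bmod2$.
> 3. For $e\in\mathcal P$, with $\ell=\ell_e^\omega$, set
> $$q_e^\omega(x)=S_e\Big(-\tau_e+\sum_{k=1}^{b-1}h_k\varphi_{e,k}(x)+\frac{h_{b-1+\ell}}{p_\ell}\,\varphi_{e,b-1+\ell}(x)\Big).$$
> 4. Extend by symmetry, and use the zero function at all other positions.

Each function depends on $b$ digits, so every outcome of step 1 is an $(s,b,r)$-kernel. We must show that a typical outcome works for all of $\mathcal K$, including matrices chosen with knowledge of the tables. This comes down to bounding how well the digits of a Gram matrix can correlate with random signs.

For $0<h\le2$, call a random function $\varphi:\mathbb R\to[0,1]$ an *$h$-step function* if it is constant on each cell $[\beta+jh,\beta+(j+1)h)$, $j\in\mathbb Z$, of a grid whose offset $\beta$ is uniform modulo $h$. The digit $\varphi_{e,k}$ is an $h_k$-step function.

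**Lemma 7** *Let $\varphi_1,\dots,\varphi_N$ be $h$-step functions and $\varepsilon_1,\dots,\varepsilon_N$ uniform signs, all independent. For any positions $e_1,\dots,e_N$, not necessarily distinct, and any $a\in\mathbb R^N$,*
$$\mathbf E\sup_{K\in\mathcal K}\sum_{\alpha=1}^N\varepsilon_\alpha a_\alpha\varphi_\alpha(K_{e_\alpha})\ \le\ C\|a\|_2\min\big\{\sqrt N,\ (m/h^2)^{1/3}N^{1/6}\big\}.$$

We approximate $K$ by averages of random sign matrices, as in the margin bounds of [12], using Grothendieck's inequality as in [13]. Averaging over the approximation, instead of fixing one, avoids logarithmic losses.

*Proof:* The bound $\sqrt N\|a\|_2$ is Cauchy–Schwarz. For the other bound, first suppose that every $a_\alpha=1$, and let $F(X)=\sum_\alpha\varepsilon_\alpha\varphi_\alpha(X_{e_\alpha})$. Put
$$\kappa=\Big(\frac N{hm}\Big)^{2/3},\qquad B=m\kappa=\frac N{h\sqrt\kappa}=(m/h^2)^{1/3}N^{2/3}.$$
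We show that $\mathbf E\sup_KF(K)\le CB$. If $\kappa<1$ then $N\le2B$ and we are done. Otherwise let $\bar k$ be the largest power of two not exceeding $\kappa$.

Grothendieck's inequality [11] implies that every $K\in\mathcal K$ is a convex combination of matrices $2xy^T$ with $x,y\in\{-1,1\}^m$. Let $X^k$ be the average of $k$ independent samples from this combination, and write $\mathbf E'$ for expectation over these samples. Then $\mathbf E'(X^k_e-K_e)^2\le4/k$. Moreover, $X^k$ lies in a set $\mathcal N_k$ of at most $4^{mk}$ matrices that does not depend on $K$. We have
$$F(K)=\mathbf E'F(X^1)+\sum_{k=1,2,4,\dots,\bar k/2}\mathbf E'\big[F(X^{2k})-F(X^k)\big]+\mathbf E'\big[F(K)-F(X^{\bar k})\big],$$
and we bound the three parts uniformly in $K$.

*The first part* is at most $\max_{\mathcal N_1}F$. By (1), its expectation is at most $C\sqrt{mN}\le CB$.

*The middle part.* For fixed $x$ and $x'$, we have $\varphi_\alpha(x)\ne\varphi_\alpha(x')$ with probability at most $|x-x'|/h$. Also $\cosh\lambda\le1+\lambda^2$ for $0<\lambda\le1$. Hence, for fixed $X$ and $X'$, the variable
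$$Y(X,X')=F(X')-F(X)-\frac\lambda h\sum_\alpha|X'_{e_\alpha}-X_{e_\alpha}|$$
satisfies $\mathbf E\exp(\lambda Y)\le1$. For every $K$, the summand with index $k$ is at most
$$\max_{\mathcal N_k\times\mathcal N_{2k}}Y+\frac{4\lambda N}{h\sqrt k}.$$
By (1), the maximum has expectation at most $Cmk/\lambda$. With $\lambda=(k/\kappa)^{3/4}$ both terms are at most $CB(k/\kappa)^{1/4}$, and these bounds sum to at most $CB$.

*The last part.* Let $\eta=2/\sqrt{\bar k}$. Let $g_\alpha(x)$ be the distance from $x$ to the grid of $\varphi_\alpha$, and put $\psi_\alpha=(1+g_\alpha/\eta)^{-2}$. Dropping the index $\alpha$, Chebyshev's inequality gives
$$\mathbf E'\big|\varphi(K_e)-\varphi(X_e^{\bar k})\big|\le\min\{1,\ \eta^2/g(K_e)^2\}\le4\psi(K_e).$$
Since $g$ is 1-Lipschitz, Jensen's inequality gives
$$\mathbf E'\psi(X_e^{\bar k})\ge(2+g(K_e)/\eta)^{-2}\ge\psi(K_e)/4.$$
So the last part is at most $16\max_{X\in\mathcal N_{\bar k}}\sum_\alpha\psi_\alpha(X_{e_\alpha})$. For fixed $x$ the distance $g_\alpha(x)$ is uniform on $[0,h/2]$, whence
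$$\mathbf E\exp(\psi_\alpha(x))\le1+2\,\mathbf E\psi_\alpha(x)\le\exp(4\eta/h).$$
By (1), the expected maximum is at most $4N\eta/h+m\bar k\ln4\le CB$.

For general $a$, absorb its signs into the $\varepsilon_\alpha$ and write $|a_\alpha|=\int_0^\infty\mathbf 1[|a_\alpha|>t]\,dt$. Applying the case just proved to each level set gives the bound
$$C(m/h^2)^{1/3}\int_0^\infty\min\{N,\|a\|_2^2/t^2\}^{2/3}\,dt=4C(m/h^2)^{1/3}N^{1/6}\|a\|_2.\qquad\square$$

We can now match Theorem 3.

**Theorem 8** *Averaged over its tables, the error of the Digit Kernel is at most $C(\mathcal E_0+\mathcal E_1)$. In particular, some $(s,b,r)$-kernel with symmetric outputs has error at most $C(\mathcal E_0+\mathcal E_1)$.*

The supremum over $K$ is inside this average. So, by Markov's inequality and with a larger constant, 99% of all tables work for every $K\in\mathcal K$ simultaneously.

*Proof:* For $x\in[-1,1]$ we have $x+\tau_e\in[0,4)$, so $x=-\tau_e+\sum_{k\ge1}h_k\varphi_{e,k}(x)$. Therefore
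$$\widehat K^\omega-K=(S-J)\circ K+\sum_{\ell\ge1}\frac{h_{b-1+\ell}}{p_\ell}\,S\circ R^{\omega,\ell}(K),\tag{10}$$
where
$$R_e^{\omega,\ell}(K)=\big(\mathbf 1[\ell_e^\omega=\ell]-p_\ell\big)\,\varphi_{e,b-1+\ell}(K_e).$$
By (6) and Lemma 5, the first term of (10) has norm at most $C\mathcal E_0$.

Fix $\ell$, and write $h=h_{b-1+\ell}$ and $\varphi_e=\varphi_{e,b-1+\ell}$. Because the shift $\tau_e$ is common to all seeds, the variable of Lemma 6 is
$$Z=\sup_K\sum_{e\in\mathcal P}\xi_e\varphi_e(K_e),\qquad\xi_e=\sum_\omega w_e^\omega\big(\mathbf 1[\ell_e^\omega=\ell]-p_\ell\big).$$
The $\xi_e$ are centered, and are independent of each other and of the shifts. Let $a_e^2=\sum_\omega(w_e^\omega)^2$, so that $\sum_ea_e^2\le L$. Then $\mathbf E\xi_e^2\le a_e^2$, and by Hoeffding's inequality $\xi_e$ is subgaussian with parameter $a_e$.

Symmetrize, condition on $\xi$, and apply Lemma 7 with $N=|\mathcal P|\le m^2/s$. Since $\mathbf E\|\xi\|_2\le\sqrt L$, this gives
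$$\mathbf EZ\le C\sqrt{L/s}\,\min\{m,\ (sm^2/h^2)^{1/3}\}.$$

Next, reveal the pairs $(\xi_e,\tau_e)$ one at a time. Replacing one pair by $(\xi'_e,\tau'_e)$ changes $Z$ by at most $|\xi_e|+|\xi'_e|$. The corresponding martingale difference is therefore bounded in magnitude by $|\xi_e|+\mathbf E|\xi_e|$. Conditionally on the past, it is centered and subgaussian with parameter $Ca_e$. It follows that $\mathbf E\exp(\lambda(Z-\mathbf EZ))\le\exp(C\lambda^2L)$.

By Lemma 6, the $\ell$th term of (10) contributes at most
$$C\ell(\ell+1)\Big(h\sqrt{sm}+L^{-1/2}\min\{hm,\ (hsm^2)^{1/3}\}\Big)$$
to the expected error. Since $h=2^{3-b-\ell}$ and $2^{-b}\sqrt{sm}\le\mathcal E_0$, this is at most $C\ell(\ell+1)2^{-\ell/3}(\mathcal E_0+\mathcal E_1)$. The sum over $\ell$ converges. $\square$

## 6 Rounding by Thresholds

Call an $(s,1,r)$-kernel a *threshold kernel* if all of its functions are monotone. The quantizer of [1] has this form: it returns $+1$ or $-1$ according to whether the entry exceeds a uniformly random threshold. The obvious way to save coins is to draw $2^r$ tables of thresholds in advance and let the seed select one. We show that this is optimal among threshold kernels, but that each coin now gains a factor of $2^{1/3}$ instead of $2^{1/2}$.

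**Theorem 9** *The least error of a threshold $(s,1,r)$-kernel is*
$$\Theta\big(\sqrt{sm}+2^{-r/3}(sm^2)^{1/3}\big).$$

Thus thresholds need $\frac12\log_2(m/s)-O(1)$ coins to reach error $O(\sqrt{sm})$, whereas the one-bit Digit Kernel reaches it with $\lceil\frac13\log_2(m/s)\rceil$.

*Proof:* For the lower bound, let $D=6m/s$, and let $\delta$ be the largest power of two with $\delta^3\le1/(256DL)$. A thin row has at most $DL$ nonzero functions, and each changes value at most once. So one of the $1/(4\delta)$ dyadic intervals $[t,t+\delta]\subset[\frac14,\frac12]$ has at most $4\delta DL\le(8\delta)^{-2}$ functions that differ at its two endpoints. Let $T$ be the set of their columns.

The rows $(t+\delta)\mathbf 1$ and $t\mathbf 1+\delta\mathbf 1_T$ both lie in $\mathcal R$, and every seed gives them the same output. Their sums differ by $\delta(n-|T|)\ge\delta n-\sqrt n/8$. For one of the two, the average of $|\mathrm{err}_i^\omega|$ over seeds is at least half of this difference. Choose that row for every thin $i$. By (2), the error of the kernel is at least $(\delta n-\sqrt n/8)/4$. By Theorem 3 it is also at least $c\sqrt{sm}$. Since $\delta n\ge c(sm^2/L)^{1/3}$, the lower bound follows.

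For the upper bound, draw independent thresholds $\tau_e^\omega$ uniformly from $[-1,1]$. Let $\varphi_e^\omega(x)=\mathbf 1[x\ge\tau_e^\omega]$, which is a 2-step function, and set $q_e^\omega=S_e(2\varphi_e^\omega-1)$. Then
$$\widehat K^\omega-K=(S-J)\circ K+S\circ R^\omega(K),\qquad R_e^\omega(K)=2\big(\varphi_e^\omega(K_e)-\mathbf E\varphi_e^\omega(K_e)\big).$$
Consider the variable $Z$ of Lemma 6. Symmetrization and Lemma 7, now with $N=L|\mathcal P|$ step functions, give
$$\mathbf EZ\le C\sqrt L\,m^{1/3}(Lm^2/s)^{1/6}.$$
Changing $\tau_e^\omega$ changes $Z$ by at most $2|w_e^\omega|$, so the bounded differences inequality supplies the required exponential moment. Lemma 6 and (6) bound the expected error by $C(\sqrt{sm}+(sm^2/L)^{1/3})$. $\square$

## 7 Conclusion

We have determined, up to constants, the best spectral error of an entrywise randomized kernel for every sparsity, precision and number of coins. The error bound of [1] is optimal in this class. At one bit per entry it cannot be reached deterministically once $m/s$ is large, yet the randomness it requires depends only on the number of entries kept per row.

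The perturbation bounds of [1] turn Theorem 8 into guarantees for Kernel PCA. For example, a single deterministic one-bit kernel approximately preserves every leading eigenspace whose eigenvalue gap is much larger than $m^{2/3}$, for every $K\in\mathcal K$. Our lower bounds concern the spectral error that enters those guarantees, and not the eigenvectors themselves.

Two questions remain. Our tables are drawn at random and take more space than the quantized matrix, so an explicit construction with the same error would be valuable. Also, our kernels see only the value $k(x_i,x_j)$ and its position. We do not know whether a deterministic one-bit rule that inspects the points $x_i$ and $x_j$ themselves can beat $m^{2/3}$.
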